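\documentclass[12pt]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\abs[1]{\lvert#1\rvert}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Explicit deterministic smoothing against $\ell_p$ attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomised smoothing makes an arbitrary classifier provably robust, but the smoothed classifier is only estimated by sampling, so a certificate may be wrong.
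Levine and Feizi removed the randomness for the $\ell_1$ norm and asked about the other $\ell_p$ norms; for $\ell_2$ in dimension $d$, their method loses a factor of $\sqrt d$.
We give a deterministic smoothing method for all $1\leq p\leq\infty$ that needs no random seed, no advice and no exponential preprocessing.
It makes $d^{1+o(1)}$ queries to the classifier and takes $d^{2+o(1)}$ operations.
Its Lipschitz constant is within a factor of $d^{o(1)}$ of the best possible for any smoothing with the same noise level, randomised or not.
The exponent in the number of queries is also optimal.
\end{abstract}

\maketitle

\section{History and introduction}

Certified robustness by smoothing goes back to L\'ecuyer et al.~\cite{Lecuyer}.
One replaces a classifier $f$ by its average over noisy copies of the input.
The average varies slowly whatever $f$ is, so a confident prediction survives every small perturbation.
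In 2019, Cohen, Rosenfeld and Kolter \cite{CRK} found the sharp form of this statement for Gaussian noise: the certified Euclidean radius is proportional to the noise in one coordinate and does not depend on the dimension~$d$.

The average is a $d$-dimensional integral, which has to be estimated by sampling.
Hence the certified classifier is never evaluated exactly, and each certificate has a probability of being false.
In 2021, Levine and Feizi \cite{LF21} showed that, for $\ell_1$ attacks, the integral can be replaced by a short explicit sum.
They left open whether this can be done for other $\ell_p$ norms, and later treated the quasi-norms with $p<1$ \cite{LF22}.
For $p=2$, comparing norms in their theorem loses a factor of $\sqrt d$ against Gaussian smoothing.
The deterministic $\ell_2$ method of \cite{Kao} takes time exponential in the dimension of the space being smoothed.

The difficulty is geometric.
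The sum in \cite{LF21} runs over diagonally shifted grids of cubes, a device familiar from Kolmogorov's superposition theorem \cite{Kolmogorov}, and cubes have $\sqrt d$ times too much surface for Euclidean perturbations.
Rounder cells exist \cite{CCGGP,KORW,NaorRegev}, but these constructions are probabilistic and come with no efficient way to find the cell of a point.
According to Hopkins et al.~\cite{HIKLY}, the best efficiently computable tiling available to them improves on cubes by only a logarithmic factor.

We answer the question of Levine and Feizi for every $p\geq1$, up to a factor of $d^{o(1)}$, by a single deterministic polynomial-time algorithm.
It finds round cells in a very small dimension and lifts them to dimension $d$ along a tree.
An extractor ensures that each node of the tree spoils only a small share of the queries.

We state the result (Theorem~\ref{t:main}) in Section~\ref{s:defs} and prove it in Section~\ref{s:proof}.
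Its optimality and its limitations are the subject of Section~\ref{s:discuss}, and Section~\ref{s:concl} lists the remaining questions.

\section{Background and main results}\label{s:defs}

Throughout, $\norm{\cdot}$ is the Euclidean norm, $[n]:=\{1,\ldots,n\}$, and logarithms are binary.
All implied constants are absolute.

A \emph{smoother} assigns a probability measure $\mu_x$ on $\R^d$ to every $x\in\R^d$.
It transforms a Borel function $f\colon\R^d\to[0,1]$ into
\[
    Sf(x):=\int f\,d\mu_x .
\]
It has \emph{noise level} $\sigma$ if each $\mu_x$ is supported in $x+[-\sigma,\sigma]^d$.
It \emph{makes $M$ queries} if each $\mu_x$ is supported on at most $M$ points.
It is \emph{$L$-Lipschitz in $\ell_p$} if
\[
    \abs{Sf(x)-Sf(x')}\leq L\norm{x-x'}_p\quad\text{for all } f,\ x,\ x'.
\]
Such a smoother certifies any classifier with class scores in $[0,1]$.
If the largest smoothed score at $x$ exceeds all the others by $\Delta$, then no perturbation of $\ell_p$ norm less than $\Delta/(2L)$ changes the prediction.

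The following two results are our benchmarks.

\begin{theorem}[Cohen, Rosenfeld, Kolter \cite{CRK}; Salman et al.~\cite{Salman}; 2019]\label{t:gauss}
    The smoother $\mu_x=N(x,\sigma^2I)$ is $\frac{1}{\sigma\sqrt{2\pi}}$-Lipschitz in $\ell_2$.
\end{theorem}

\begin{theorem}[Levine, Feizi \cite{LF21}; 2021]\label{t:lf}
    Let $q$ and $2\sigma q$ be positive integers.
    On the inputs $\{0,\frac1q,\ldots,1\}^d$, there is an explicit smoother with noise level $\sigma$ that makes $2\sigma q$ queries and is $\frac1{2\sigma}$-Lipschitz in $\ell_1$.
\end{theorem}

For $\ell_p$, Theorem~\ref{t:lf} gives the constant $d^{1-1/p}/(2\sigma)$, uniformly in $q$.
We show that the right exponent is
\[
    \kappa(p):=\max\Bigl\{0,\frac12-\frac1p\Bigr\}.
\]
By an \emph{operation} we mean an arithmetic operation, a comparison, or taking the integer part.

\begin{theorem}\label{t:main}
    There exist a constant $C$ and a deterministic algorithm with the following property.
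    Let $d$ be sufficiently large, let $\sigma>0$, and put $\varepsilon:=C\frac{\log\log\log d}{\log\log d}$.
    Then there is a smoother on $\R^d$ with noise level $\sigma$ such that
    \begin{enumerate}
        \item[(a)] it makes at most $d^{1+\varepsilon}$ queries;
        \item[(b)] for every $p\in[1,\infty]$, it is $\dfrac{d^{\kappa(p)+\varepsilon}}{\sigma}$-Lipschitz in $\ell_p$;
        \item[(c)] given rational $\sigma$ and $x$, the algorithm outputs the atoms of $\mu_x$ and their exact rational weights in $d^{2+\varepsilon}$ operations on numbers of polynomial length, all preprocessing included.
    \end{enumerate}
\end{theorem}

In particular, the Euclidean constant is $d^{o(1)}/\sigma$, which matches Theorem~\ref{t:gauss} up to a factor of $d^{o(1)}$.
The next statement, proved in Section~\ref{s:discuss} by classical arguments, shows that the exponents in (a) and (b) cannot be lowered.
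The same then holds for (c), since $d+1$ queries have more than $d^2$ coordinates.

\begin{proposition}\label{p:lower}
    Let a smoother on $\R^d$, $d\geq2$, have noise level $\sigma$ and be $L$-Lipschitz in $\ell_p$.
    Then $L\geq d^{\kappa(p)}/(5\sigma)$.
    If it makes $M$ queries, then $M\geq d+1$.
\end{proposition}

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

We reduce smoothing to rounding points of a cube to its vertices, and then give three constructions of such roundings.
Each construction is followed by a lemma that verifies it.
The parameters are chosen at the end.

An \emph{$(n,M,\Lambda)$-rounder} is a family of $M$ pairs $(\theta_i,Y_i)$, whose indices we call \emph{ranks}.
Here the \emph{amplitude} $\theta_i\colon[0,1]^n\to[0,1]$ is continuous, the \emph{label} $Y_i\colon\{\theta_i>0\}\to\{0,1\}^n$ is locally constant, and for all $a,a'\in[0,1]^n$:
\begin{enumerate}
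    \item[(R1)] if $\theta_i(a)>0$ and $a_j\in\{0,1\}$, then $Y_i(a)_j=a_j$;
    \item[(R2)] $\theta_i(a)=1$ for at least $M/128$ ranks;
    \item[(R3)] $\frac1M\sum_i\bigl(\theta_i(a)-\theta_i(a')\bigr)^2\leq\Lambda\norm{a-a'}^2$.
\end{enumerate}
Its \emph{cost} is an upper bound, at least $n$, on the number of operations needed to compute $\theta_i(a)$ and $Y_i(a)$ from $i$ and $a$.

A label changes only where its amplitude vanishes.
We exploit this through the following fact.

\begin{lemma}\label{l:glue}
    Let $K$ be a convex subset of a Euclidean space, let $\psi\colon K\to[0,\infty)^M$ be $L$-Lipschitz, and let $\varphi_i\colon\{\psi_i>0\}\to[0,1]$ be locally constant.
    Then the map $\Psi=(\psi_i\varphi_i)_i$, with each coordinate extended by zero, is $L$-Lipschitz.
\end{lemma}

\begin{proof}
    Fix $a\in K$.
    If $\psi_i(a)>0$, then $\varphi_i$ is constant near $a$.
    If $\psi_i(a)=0$, then $\Psi_i(a)=0$ and $0\leq\Psi_i\leq\psi_i$.
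    In both cases $\abs{\Psi_i(a')-\Psi_i(a)}\leq\abs{\psi_i(a')-\psi_i(a)}$ for $a'$ near $a$.
    Hence $\norm{\Psi(a')-\Psi(a)}\leq L\norm{a'-a}$ for $a'$ near $a$; in particular, $\Psi$ is continuous.
    On any segment starting at $a$, take the last point $a'$ satisfying this inequality.
    By the local bound at $a'$, it is the end of the segment.
\end{proof}

\subsection*{From a rounder to a smoother}

Take an $(n,M,\Lambda)$-rounder with $n\geq2d$.
By rescaling, assume $\sigma=1$.
For $x\in\R^d$, $j\in[d]$ and $b\in\{0,1\}$, put
\[
    a_{j,b}(x):=\min\bigl\{1,\ 2\operatorname{dist}(x_j,\,2\Z+b+1)\bigr\},
\]
and pad these $2d$ numbers with zeros to obtain $a(x)\in[0,1]^n$.
For every $j$, at least one of $a_{j,0}(x),a_{j,1}(x)$ equals $1$.

Suppose $\theta_i(a(x))>0$.
By (R1), for every $j$ there is $b$ with $Y_i(a(x))_{j,b}=1$; take the least one.
By (R1) again, $a_{j,b}(x)>0$, so exactly one point of $2\Z+b$ is at distance less than $1$ from $x_j$.
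Call it $Q_i(x)_j$.
The map $Q_i$ is locally constant on its domain.
Let $\mu_x$ give the point $Q_i(x)$ the weight
\[
    w_i(x):=\frac{\theta_i(a(x))^2}{\sum_{i'}\theta_{i'}(a(x))^2}.
\]

\begin{lemma}\label{l:smoother}
    This smoother has noise level $1$, makes $M$ queries, and is $64\sqrt\Lambda$-Lipschitz in $\ell_2$.
\end{lemma}

\begin{proof}
    Only the last claim needs proof.
    The map $a$ is $\sqrt8$-Lipschitz.
    By (R3) and (R2), the vector $(\theta_i(a(x)))_i$ is $\sqrt{8\Lambda M}$-Lipschitz in $x$ and has norm at least $\sqrt{M/128}$.
    So its normalisation $\psi=(\sqrt{w_i})_i$ is $32\sqrt\Lambda$-Lipschitz.
    Apply Lemma~\ref{l:glue} with $\varphi_i=\sqrt{f\circ Q_i}$.
    It shows that $\sqrt{Sf}=\norm{\Psi}$ is $32\sqrt\Lambda$-Lipschitz.
    It remains to use $0\leq Sf\leq1$.
\end{proof}

\subsection*{The staggered rounder}

For $i\in[4n]$ and $a\in[0,1]^n$, put
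\[
    \tau_i:=\frac{i-1/2}{4n},\qquad
    \theta^*_i(a):=\min\Bigl\{1,\ 8n\min_j\abs{a_j-\tau_i}\Bigr\},\qquad
    Y^*_i(a)_j:=\mathbf 1\{a_j>\tau_i\}.
\]

\begin{lemma}\label{l:stag}
    The labels $Y_i^*$ are locally constant on $\{\theta_i^*>0\}$ and satisfy {\rm(R1)}.
    Each $\theta_i^*$ is $8n$-Lipschitz.
    For every $a$, at least three quarters of the ranks have $\theta^*_i(a)=1$.
\end{lemma}

\begin{proof}
    The first two claims are clear.
    The third is Kolmogorov's counting argument \cite{Kolmogorov}; compare \cite[Lemma~3.3]{Dzhenzher}.
    The open intervals of radius $\frac1{8n}$ around the points $\tau_i$ are disjoint, so each of the $n$ coordinates lowers the amplitude of at most one rank.
\end{proof}

This rounder is fast, but its Lipschitz constant is polynomial in $n$.
The next one has the opposite features.

\subsection*{The small rounder}

We use correlated sampling \cite{KT} from a product distribution, an idea behind \cite{KORW}.
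Fix $k\geq2$ and put
\[
    \beta:=3\lceil\log(2k)\rceil,\qquad H:=(\beta+1)k+3 .
\]
Identify the field $\mathbb F_{2^H}$ with $\{0,1\}^H$, and regard $\{0,1\}^k$ as a subset of it.
Let $P$ be a polynomial of degree at most $7$ over this field.
For $y\in\{0,1\}^k$, let $g_y\in\{0,\ldots,H\}$ be the number of leading zeros of $P(y)$.
For $a\in[0,1]^k$, define
\[
    T_y(a):=g_y-\beta\norm{a-y}_1,\qquad
    \theta_P(a):=\max_y\,\min\Bigl\{1,\ \min_{z\ne y}\bigl(T_y(a)-T_z(a)\bigr),\ 4\bigl(1-\norm{a-y}_\infty\bigr)\Bigr\}.
\]
The inner minimum is non-negative exactly when $y$ maximises $T_y(a)$, so $0\leq\theta_P\leq1$.
If $\theta_P(a)>0$, the maximiser is unique; call it $Y_P(a)$.
It is locally constant and satisfies $\norm{a-Y_P(a)}_\infty<1$, which is (R1).

We select the polynomials by a finite test.
Let $\mathcal B:=[0,1]^k\cap\frac1{4\beta k}\Z^k$, and let $\mathcal V$ be the intersection of the Euclidean unit ball with $\frac1{2k}\Z^k$.
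Put
\[
    \mathcal N_P(b):=\bigl\{y: T_y(b)\geq\max_zT_z(b)-2\bigr\},\qquad
    F_P(b,v):=\max_{y,y'\in\mathcal N_P(b)}\langle v,y-y'\rangle^2 .
\]
A list of $G$ polynomials is \emph{admissible} if, for all $b\in\mathcal B$ and $v\in\mathcal V$,
\begin{enumerate}
    \item[(A1)] for at least $G/128$ of them, some $y$ with $\norm{b-y}_\infty\leq\frac23$ has $T_y(b)\geq T_z(b)+2$ for all $z\neq y$;
    \item[(A2)] the average of $F_P(b,v)$ over the list is at most $C_0$.
\end{enumerate}
Here $C_0$ is an absolute integer constant, fixed in the next proof.

\begin{lemma}\label{l:exists}
    There is an admissible list whose length $G$ is a power of two with $k\leq G=O(k\log k)$.
\end{lemma}

\begin{proof}
    Take $P$ uniformly at random.
    Then the $g_y$ are $8$-wise independent, and $\Pr(g_y\geq s)=2^{-s}$ for $s=0,\ldots,H$.
    Fix $b\in\mathcal B$ and $v\in\mathcal V$.
    Let $\pi$ be the probability distribution on $\{0,1\}^k$ with $\pi_y$ proportional to $2^{-\beta\norm{b-y}_1}$.
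    It is a product distribution, and $\pi_y\geq2^{-(\beta+1)k}$.
    The numbers $U_y:=g_y+\log\pi_y$ differ from $T_y(b)$ by a common constant.
    By the choice of $H$,
    \begin{equation}\label{e:tail}
        \min\{1,\,2^{h-1}\pi_y\}\leq\Pr(U_y\geq-h)\leq2^h\pi_y\quad\text{for } h\geq-3 .
    \end{equation}

    For (A1), we use the isolation argument of \cite{VV}.
    By \eqref{e:tail} and pairwise independence,
    \[
        \Pr\bigl(U_y\geq3,\text{ and } U_z<1\text{ for all }z\ne y\bigr)
        \geq\frac{\pi_y}{16}\Bigl(1-\sum_z\frac{\pi_z}{2}\Bigr)=\frac{\pi_y}{32}.
    \]
    These events are disjoint for different $y$.
    Under $\pi$, each event $\abs{b_j-y_j}>\frac23$ has probability at most $2^{-\beta/3}\leq\frac1{2k}$.
    Hence $P$ has the property in (A1) with probability at least $\frac1{64}$.

    For (A2), we first show that
    \begin{equation}\label{e:pair}
        \Pr\bigl(y,y'\in\mathcal N_P(b)\bigr)=O(\pi_y\pi_{y'})\quad\text{for } y\ne y'.
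    \end{equation}
    Split this event according to the least integer $h\geq0$ with $\max_zU_z\geq-h$.
    For a given $h$, it requires $U_y,U_{y'}\geq-h-2$, which has probability at most $4^{h+2}\pi_y\pi_{y'}$.
    This suffices for $h\leq2$.

    For $h\geq3$, it also requires $U_z<1-h$ for all $z$.
    As $g_z\geq0$, this is impossible unless $\pi_z<2^{1-h}\leq\frac14$ for all $z$, so assume the latter.
    Let $W$ be the number of $z\notin\{y,y'\}$ with $U_z\geq1-h$.
    Given $g_y$ and $g_{y'}$, it is a sum of $6$-wise independent indicators.
    By \eqref{e:tail}, its mean $\nu$ is at least $2^{h-2}(1-\pi_y-\pi_{y'})\geq2^{h-3}\geq1$.
    Its sixth central moment is the same as for independent indicators, and so is $O(\nu^3)$.
    Thus $W=0$ has conditional probability $O(\nu^{-3})=O(8^{-h})$.
    Since $\sum_h4^h8^{-h}$ converges, \eqref{e:pair} follows.

    If $y,y'$ are independent samples from $\pi$, the differences $y_j-y'_j$ are independent, centred and bounded by $1$.
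    So $Z:=\langle v,y-y'\rangle$ is sub-Gaussian with variance proxy $1$, and $\E e^{Z^2/4}\leq\sqrt2$.
    By \eqref{e:pair},
    \[
        \E e^{F_P(b,v)/4}\leq1+\sum_{y\ne y'}\Pr\bigl(y,y'\in\mathcal N_P(b)\bigr)\,e^{\langle v,y-y'\rangle^2/4}\leq C_1
    \]
    for an absolute constant $C_1$.
    Put $C_0:=\lceil4(1+\ln C_1)\rceil$.

    Now take $G$ independent polynomials.
    For fixed $b$ and $v$, condition (A2) fails with probability at most $e^{-G}$, by Markov's inequality for $\exp\bigl(\frac14\sum_PF_P(b,v)\bigr)$.
    Condition (A1) fails with probability $e^{-\Omega(G)}$, by Hoeffding's inequality.
    Since $\abs{\mathcal B}\abs{\mathcal V}=2^{O(k\log k)}$, a union bound finishes the proof.
\end{proof}

\begin{lemma}\label{l:small}
    For a list as in Lemma~\ref{l:exists}, the pairs $(\theta_P,Y_P)$ form a $(k,G,O(\log^2k))$-rounder of cost $2^{O(k)}$.
    Such a list can be found deterministically in time $2^{O(k^2\log^2k)}$.
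\end{lemma}

\begin{proof}
    Given $a\in[0,1]^k$, take $b\in\mathcal B$ with $\norm{a-b}_\infty\leq\frac1{4\beta k}\leq\frac1{12}$.
    Then $\abs{T_y(a)-T_y(b)}\leq\frac14$ for all $y$.
    If $P$ and $y$ are as in (A1), then $T_y(a)-T_z(a)\geq1$ for $z\ne y$, and $\norm{a-y}_\infty\leq\frac34$.
    Hence $\theta_P(a)=1$, which gives (R2).

    Each $T_y$ is affine on the cube, and $\nabla(T_y-T_z)=2\beta(y-z)$.
    So $\theta_P$ is continuous and piecewise affine.
    For $a$ outside finitely many hyperplanes, $\nabla\theta_P(a)$ is either zero, or $\pm4$ times a coordinate vector, or $2\beta(y-z)$, where $y$ maximises $T_y(a)$ and $T_y(a)-T_z(a)\leq1$.
    In the last case $y,z\in\mathcal N_P(b)$.
    Therefore
    \[
        \langle\nabla\theta_P(a),v\rangle^2\leq16\norm{v}^2+4\beta^2F_P(b,v)\quad\text{for all } v\in\R^k.
    \]
    The function $v\mapsto\bigl(\frac1G\sum_PF_P(b,v)\bigr)^{1/2}$ is a seminorm.
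    It is at most $\sqrt{C_0}$ on $\mathcal V$, which is a $\frac12$-net of the unit ball, so it is at most $2\sqrt{C_0}\norm v$ everywhere.
    This bounds the derivative of $(\theta_P)_P$ on every affine piece, and (R3) follows with $\Lambda=16+16C_0\beta^2$.

    Evaluating one rank amounts to computing the $2^k$ numbers $T_y(a)$.
    A list is described by $8HG=O(k^2\log^2k)$ bits, and its admissibility is checked exactly in time $2^{O(k\log k)}$.
    So exhaustive search takes the stated time.
\end{proof}

\subsection*{Powers of a rounder}

We need the explicit extractors of Guruswami, Umans and Vadhan \cite[Theorem~1.5]{GUV}, in the following special case.
For all $N\geq2m\geq2$, there is a map
\[
    \operatorname{Ext}\colon\{0,1\}^N\times[r]\to\{0,1\}^m,
\]
computable in time $N^{O(1)}$, where $r=N^{O(1)}$ is a power of two, with this property.
If $X$ is uniform on a set of at least $2^{2m}$ strings and $s$ is independent and uniform on $[r]$, then $\operatorname{Ext}(X,s)$ is within $\frac1{256}$ of uniform in total variation.
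Consequently, for every $D\subset\{0,1\}^m$ of density at least $\frac1{128}$,
\begin{equation}\label{e:hit}
    \#\{X:\operatorname{Ext}(X,s)\notin D\text{ for all }s\in[r]\}<2^{2m}.
\end{equation}

Let $(\theta_c,Y_c)$ be a $(k,G,\Lambda)$-rounder with $G=2^m\geq k\geq2$ and ranks $c\in\{0,1\}^m$.
Let $t\geq1$.
We build a rounder in dimension $k^t$.
Take the extractor with $N:=(tm)^2$, and put
\[
    R:=r^t,\qquad m':=2m+\lceil\log(2tR)\rceil .
\]
We assume that $m$ exceeds a suitable absolute constant, so that $tm+m'\leq N$.

Place the coordinates of $a\in[0,1]^{k^t}$ at the leaves of the complete $k$-ary tree of height $t$; the leaves have height $0$.
For a node $u$ of height $l$ and a word $\bc=(c_1,\ldots,c_l)$ of ranks, define $A_{u,\bc}(a)\in[0,1]$ recursively.
At a leaf, it is the corresponding coordinate of $a$.
For $l\geq1$,
\[
    A_{u,\bc}(a):=\theta_{c_l}\bigl(B_{u,\bc_{<l}}(a)\bigr),
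    \quad\text{where}\quad
    B_{u,\bc_{<l}}(a):=\bigl(A_{u',\bc_{<l}}(a)\bigr)_{u'\text{ a child of }u}\in[0,1]^k .
\]
Thus a node of height $1$ rounds $k$ coordinates, and each higher node rounds the amplitudes of its children.

A single word leaves many nodes with zero amplitude, so each new rank uses $R$ words.
Let $X=(X_1,\ldots,X_{t+1})$, where $X_1,\ldots,X_t\in\{0,1\}^m$ and $X_{t+1}\in\{0,1\}^{m'}$.
For $l\in[t]$ and $s\in[r]$, put
\[
    c_l(X,s):=X_l\oplus\operatorname{Ext}(X_{>l},s),
\]
where $X_{>l}=(X_{l+1},\ldots,X_{t+1})$ is padded with zeros to length $N$.
For $\bs\in[r]^l$, write
\[
    \bc(X,\bs):=\bigl(c_1(X,s_1),\ldots,c_l(X,s_l)\bigr).
\]
The new ranks are \emph{all} the pairs $(X,i)$ with $i\in[4R]$.
Using the staggered rounder in dimension $R$, put
\[
    \Phi_X(a):=\bigl(A_{\mathrm{root},\bc(X,\bs)}(a)\bigr)_{\bs\in[r]^t}\in[0,1]^R,
    \qquad
    \widetilde\Theta_{X,i}(a):=\theta_i^*\bigl(\Phi_X(a)\bigr).
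\]

To define the label, suppose $\widetilde\Theta_{X,i}(a)>0$.
Going down from the root, we \emph{mark} some pairs $(u,\bs)$, where $u$ has height $l\geq1$ and $\bs\in[r]^l$.
Every marked pair will satisfy $A_{u,\bc(X,\bs)}(a)>0$.
Therefore, with $\bc=\bc(X,\bs)$, its label $Y_{c_l}(B_{u,\bc_{<l}}(a))$ is defined and gives a bit to each child of $u$.
The rules are these.
\begin{itemize}
    \item The pair $(\mathrm{root},\bs)$ is marked if $Y_i^*(\Phi_X(a))_{\bs}=1$.
    \item For a non-leaf child $u'$ of $u$, the pair $(u',\bs)$ is marked if some marked pair $(u,(\bs,s))$ gives $u'$ the bit $1$.
\end{itemize}
By (R1), a zero coordinate never receives the bit $1$, so marked pairs do have positive amplitude.

Say that the marking \emph{succeeds} if every node $u$ of height $1$ occurs in a marked pair.
In that case, for each such $u$ take the marked pair $(u,s)$ with the least $s$, and let it give bits to the leaves below $u$.
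These bits form the label of the rank $(X,i)$.
Its amplitude $\Theta_{X,i}(a)$ is $\widetilde\Theta_{X,i}(a)$ if the latter is positive and the marking succeeds, and zero otherwise.

\begin{lemma}\label{l:pad}
    Let $X$ be uniform, let $0\leq l\leq t$, and fix $\bs\in[r]^l$.
    Then $\bc(X,\bs)$ is a uniform word of length $l$, independent of $X_{>l}$.
\end{lemma}

\begin{proof}
    For fixed $X_{>l}$, the word determines $X_l$, then $X_{l-1}$, and so on.
    Hence $(X_1,\ldots,X_l)\mapsto\bc(X,\bs)$ is a bijection.
\end{proof}

The next lemma is the main step.
Call $X$ \emph{good} for $a$ if, for every node $u$ of height $l\geq1$ and every $\bs\in[r]^{l-1}$, there is $s\in[r]$ with $A_{u,\bc(X,(\bs,s))}(a)=1$.

\begin{lemma}\label{l:good}
    For every $a$, at least half of all $X$ are good.
    If $X$ is good and $\widetilde\Theta_{X,i}(a)>0$, then the marking succeeds.
\end{lemma}

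\begin{proof}
    Fix $u$ of height $l$ and $\bs\in[r]^{l-1}$, and let $X$ be uniform.
    Condition on $\bc=\bc(X,\bs)$ and on $X_l$.
    By Lemma~\ref{l:pad}, $X_{>l}$ is still uniform on $G^{t-l}2^{m'}$ strings.
    The set
    \[
        D:=\bigl\{c\in\{0,1\}^m:\ \theta_{X_l\oplus c}\bigl(B_{u,\bc}(a)\bigr)=1\bigr\}
    \]
    is now fixed, and it has density at least $\frac1{128}$ by (R2).
    The required $s$ exists as soon as some $\operatorname{Ext}(X_{>l},s)$ lies in $D$.
    By \eqref{e:hit}, this fails with probability at most
    \[
        \frac{2^{2m}}{G^{t-l}2^{m'}}\leq\frac1{2tR\,G^{t-l}}.
    \]
    There are $k^{t-l}\leq G^{t-l}$ nodes of height $l$, at most $R$ choices of $\bs$, and $t$ heights.
    A union bound gives the first claim.

    Now let $X$ be good, and let $u_1,\ldots,u_t$ be the path from a node of height $1$ to the root.
    Choose $s_1,\ldots,s_t$ in this order so that $A_{u_l,\bc(X,\bs_{\leq l})}(a)=1$ for every $l$.
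    By (R1), a coordinate equal to $1$ always receives the bit $1$.
    So $(u_t,\bs)$ is marked, then $(u_{t-1},\bs_{\leq t-1})$ is marked, and so on down to $(u_1,s_1)$.
\end{proof}

\begin{lemma}\label{l:power}
    Let the original rounder have cost $T$.
    For some $\rho=(tm)^{O(t)}$, the construction gives a $(k^t,M,\rho\Lambda^t)$-rounder of cost at most $\rho k^tT$, where $M$ is a power of two and $k^t\leq M\leq\rho\,G^{t+2}$.
\end{lemma}

\begin{proof}
    Each label consulted during the marking is evaluated at a continuous function of $a$, at a point where its amplitude is positive.
    By downward induction, all marks and bits are therefore locally constant on $\{\widetilde\Theta_{X,i}>0\}$.
    So are the success of the marking and the new label.

    The bits of the leaves come from labels of the original rounder applied to blocks of $a$, which gives (R1).
    By Lemmas~\ref{l:stag} and~\ref{l:good}, at least $\frac12\cdot\frac34$ of the ranks have amplitude $1$ at $a$, which gives (R2).

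    For (R3), let $u$ have height $l$, and let $\bc$ be a uniform word.
    Averaging over $c_l$ first and arguing by induction, we obtain
    \[
        \E_{\bc}\bigl(A_{u,\bc}(a)-A_{u,\bc}(a')\bigr)^2\leq\Lambda^l\sum_{j\text{ below }u}(a_j-a'_j)^2 .
    \]
    By Lemma~\ref{l:pad}, this applies to each of the $R$ coordinates of $\Phi_X$.
    Since $\theta_i^*$ is $8R$-Lipschitz,
    \[
        \E_{X,i}\bigl(\widetilde\Theta_{X,i}(a)-\widetilde\Theta_{X,i}(a')\bigr)^2\leq64R^3\Lambda^t\norm{a-a'}^2 .
    \]
    Lemma~\ref{l:glue}, applied to the indicators of success, gives the same bound for $\Theta$, and hence also its continuity.

    Finally, $M=4R\cdot2^{m'}G^t\leq16tR^2G^{t+2}$.
    Evaluating one rank takes at most $Rk^t$ evaluations of the original rounder and $tr$ evaluations of the extractor.
    It remains to note that $R=(tm)^{O(t)}$.
\end{proof}

\subsection*{Choice of the parameters}

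Lemma~\ref{l:power} loses a factor of $(tm)^{O(1)}$ per level.
This is negligible only when $tm=k^{o(1)}$, so we apply the lemma twice.

Put $\lambda:=\log\log d$ and $k:=\lceil(\log d)^{1/3}\rceil$, so that $\log k=\Theta(\lambda)$.
Lemma~\ref{l:small} produces, in time $d^{o(1)}$, a $(k,O(k\lambda),O(\lambda^2))$-rounder of cost $2^{O(k)}$.

Apply Lemma~\ref{l:power} to it with $t_1:=\lceil\lambda\rceil$.
Here $m=\Theta(\lambda)$ and $\rho=2^{O(\lambda\log\lambda)}$.
We get a $(k_1,G_1,\Lambda_1)$-rounder of cost $2^{O(k)}$ with
\[
    k_1=k^{t_1}=2^{\Theta(\lambda^2)},\qquad
    k_1\leq G_1\leq k_1\,2^{O(\lambda\log\lambda)},\qquad
    \Lambda_1=2^{O(\lambda\log\lambda)} .
\]

Apply Lemma~\ref{l:power} to this rounder with $t_2:=\lceil\log(2d)/\log k_1\rceil=\Theta(\lambda^{-2}\log d)$.
Now $t_2m=O(\log d)$, so $\rho=2^{O(t_2\lambda)}$.
Write $\eta:=(\log\lambda)/\lambda$.
Each of $2^{O(t_2\lambda\log\lambda)}$, $G_1$ and $2^{O(k)}$ is $d^{O(\eta)}$.
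We therefore get an $(n,M,\Lambda)$-rounder of cost $d^{1+O(\eta)}$ with
\[
    2d\leq n\leq2dk_1,\qquad M=d^{1+O(\eta)},\qquad\Lambda=d^{O(\eta)} .
\]

Lemma~\ref{l:smoother} gives (a) and the case $p=2$ of (b).
The other cases follow from $\norm{\cdot}\leq d^{\kappa(p)}\norm{\cdot}_p$.
Evaluating all ranks takes $d^{2+O(\eta)}$ operations.
Every amplitude lies in $[0,1]$ and is an integer linear combination of $1$ and the numbers $x_j/\sigma$.
So all numbers have polynomial length and the weights are computed exactly.
This proves (c) and completes the proof of Theorem~\ref{t:main}.\qed

\section{Discussion of the result}\label{s:discuss}

We begin with optimality.
For additive noise, the loss $d^{1/2-1/p}$ is known from \cite{Blum,Kumar,Yang}.
Our noise is not additive, so we give the standard isoperimetric argument (compare \cite{HIKLY}) for general smoothers.

\begin{proof}[Proof of Proposition~\ref{p:lower}]
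    Inputs that differ by $3\sigma$ in one coordinate have disjoint supports.
    So $L\geq\frac1{3\sigma}$, which settles $p\leq2$.

    Let $p>2$.
    For $q\in\sigma\Z^d$, put $\phi_q(x):=\mu_x(q+[0,\sigma)^d)$.
    These functions sum to $1$, each is supported in a cube of side $3\sigma$, and $\sum_q\abs{\phi_q(x)-\phi_q(x')}\leq2L\norm{x-x'}_p$.
    Differentiate along a uniform $v\in\{\pm1\}^d$.
    Khintchine's inequality gives $\sum_q\norm{\nabla\phi_q}\leq2\sqrt2Ld^{1/p}$ almost everywhere.
    On the other hand, the volume $\omega_d$ of the unit ball satisfies $\omega_d^{1/d}\geq2/\sqrt d$.
    By the sharp $L^1$ Sobolev inequality and H\"older's inequality,
    \[
        \int\norm{\nabla\phi_q}\geq d\,\omega_d^{1/d}\norm{\phi_q}_{L^{d/(d-1)}}\geq\frac{2\sqrt d}{3\sigma}\int\phi_q .
    \]
    Sum over all $q$ for which the support of $\phi_q$ meets a large cube, divide by the volume of that cube, and let it grow.
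    This gives $L\geq d^{1/2-1/p}/(3\sqrt2\,\sigma)$.

    If the smoother makes $M$ queries, the sets $\{x:\mu_x(\{q\})>0\}$, $q\in\R^d$, form an open cover of $\R^d$.
    None of them meets two opposite faces of $[0,3\sigma]^d$.
    By Lebesgue's covering theorem, some point lies in $d+1$ of them.
\end{proof}

Next, consider what explicitness costs.
Used directly with $k=2d$, the small rounder would need exponential time, both to be found and to be evaluated.
Replacing the search by a random choice would bring back a probability of false certificates.
In Section~\ref{s:proof}, probability serves only for counting: the algorithm verifies its list of polynomials and goes through every $X$.
Searching for a small inner object is the idea of concatenated codes \cite{Forney}, and reusing a seed across the levels of a computation is the idea of \cite{INW,NZ}.
Here the masks $X_l$ make each word exactly uniform, which lets the averaged bound (R3) pass through the tree.
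The extractor makes the failure probability at height $l$ decay like $G^{-(t-l)}$, which pays for the number of nodes at that height.

We do not claim that $Sf$ approximates the Gaussian average of $f$.
As in Theorem~\ref{t:lf}, the worst-case guarantee on the noise is a bound on each coordinate.
Levine and Feizi decorrelate their noise by random offsets that do not affect the certificate, and the same option exists here.
For a diagonal sign matrix $J$ and $\xi\in[0,2\sigma)^d$, put $z=Jx+\xi$ and use the queries $J(Q_i(z)-\xi)$ with the weights $w_i(z)$.
The noise level and claims (a) and (b) hold for \emph{every} choice of $J$ and $\xi$.
The noise becomes $J(Q_i(z)-z)$, and both $w_i(z)$ and $Q_i(z)-z$ are $2\sigma$-periodic.
If $J$ and $\xi$ are independent and uniform, then $z\bmod2\sigma$ is independent of $J$.
So, by Hoeffding's inequality, for a linear classifier with Euclidean margin $\gamma$ at $x$, the expected weight of the misclassified queries is at most $e^{-\gamma^2/(2\sigma^2)}$.
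This is the usual bound for Gaussian noise.

Finally, Theorem~\ref{t:main} determines exponents and falls short of the constant in Theorem~\ref{t:gauss}.
A factor is lost at each level of the tree, and $\varepsilon$ tends to zero very slowly.
The result is therefore asymptotic, and we make no claim about its performance at the dimensions of current image benchmarks.

\section{Conclusion and further research}\label{s:concl}

Deterministic smoothing extends from $\ell_1$ to every $\ell_p$ norm in polynomial time, with no random choice at any stage.
At noise level $\sigma$, the best Lipschitz constant is $d^{\kappa(p)+o(1)}/\sigma$ with or without randomness.
It is attained with $d^{1+o(1)}$ queries, while $d+1$ are necessary on real inputs.

Two questions remain.
Can a seedless polynomial-time smoother be $O(1/\sigma)$-Lipschitz in $\ell_2$?
Can its noise also have second moment at most $d^{o(1)}\sigma^2$ in every direction and at every input, so that the random offsets of Section~\ref{s:discuss} are not needed even for accuracy?

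\end{document}
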